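# Data Reliability Scoring via Random Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Why should a determinant count the mistakes in a dataset? Chen, Feng, Kattuman, and Yu proved that their *Gram determinant score* preserves the exact match ordering, the Blackwell ordering, and an approximate distance ordering of reported datasets. We give a short, self-contained proof of all three guarantees. The determinant of a stochastic matrix is the expected sign of a random map, and a map that moves $K$ points has sign between $1-K$ and $(1-K)^2$. Averaging this inequality replaces the matrix perturbation analysis of the original proof and also improves its constants.

## 1 Introduction

An analyst who receives labeled records often cannot check the labels, but can see other measurements that depend on the true ones. Chen et al. [2026] use such measurements to rank reported datasets. Their main theorem (Theorem 4.2 of their paper) says that the Gram determinant score favors the more faithful of two reports, in three senses of "more faithful."

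Most of their proof concerns the third sense, distance from the truth. It separates the misreport matrix into diagonal and off-diagonal parts and applies a determinant approximation theorem of Ipsen and Lee [2011]. It then controls the error with Gershgorin's theorem, estimates the diagonal product, and compares the resulting bounds. Is there a direct reason for the determinant to track the number of errors?

In this paper, we give one. Our contributions are as follows.

- We derive all three guarantees from one lemma, whose proof needs only the Leibniz formula and the mean and variance of a sum of independent indicators. (Section 4 and Appendix A)
- The same argument raises the admissible error rate from $1/(64L^2d^2)$ to $3/(4Ld)$, where $d$ is the number of labels and $L$ bounds their imbalance. As the error rate vanishes, it improves the Hamming approximation factor from $1/(4L)$ toward $1/L$. (Sections 4 and 5)
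- We identify a degenerate case that the Blackwell guarantee must exclude for any score: two reports that dominate each other. (Section 3)

The proof has a sampling interpretation. Draw one record from each true class and read its reported label. If no label is wrong, the resulting map is the identity and contributes $1$ to the determinant. If exactly one is wrong, two labels collide and the map contributes $0$. Two or more wrong labels are a second-order event.

### 1.1 Related Work

The model, the score, and the factorization that removes the experiment from the comparison are due to Chen et al. [2026]. They build on the determinant mutual information of Kong [2020, 2024]. We know of no earlier proof of the distance guarantee other than theirs. Part (a) of our lemma is a known fact, which Kong [2020, Fact A.1] proves by induction.

Reading a determinant as an expectation is also established practice. It underlies Kong's unbiased estimator and the stratified matching estimator of Chen et al. The work closest to our argument is Frongillo [2026, Lemmas 16 and 17]. He expands an expected determinant as a signed count of task sets on which both signals and reports are distinct, and bounds each sign by one to prove truthfulness. Up to normalization, that signed count is our expected sign. The step we add is to bound the sign from both sides by polynomials in the number of errors, in the manner of the Bonferroni inequalities.

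Finally, determinant bounds near the identity are a classical subject; see Ostrowski [1937] and Brent et al. [2015]. Our proof uses none of these results.

## 2 Model

In this section, we recall the definitions of Chen et al. [2026] that the theorem needs.

### 2.1 Basic Setup

Let $\mathcal X=[d]$ with $d\ge2$. Fix *true data* $\boldsymbol x\in\mathcal X^N$, and let $q_i$ be the frequency of label $i$ in $\boldsymbol x$. A *report* $\hat{\boldsymbol x}\in\mathcal X^N$ has a *misreport matrix* $Q$ and a *conditional matrix* $A$:
$$
Q(i,j)=\frac1N\,\bigl|\{n: x_n=i,\ \hat x_n=j\}\bigr|,\qquad A(i,j)=\frac{Q(i,j)}{q_i}.
$$
The matrix $A$ is row stochastic, and is the transpose of $Q_{\hat{\boldsymbol x}\mid\boldsymbol x}$ in the notation of Chen et al. We take all $q_i>0$, as each class of misreport matrices below requires. The *error rate* of the report is
$$
h=1-\operatorname{Tr}(Q)=\sum_i q_i\,\bigl(1-A(i,i)\bigr).
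$$
Primed symbols refer to a second report $\hat{\boldsymbol x}'$ of the same true data.

An *experiment* is a column stochastic matrix $P$ whose $i$th column is the distribution, on a finite set $\mathcal Y$, of the observation for a record with true label $i$. The class $\mathcal P_{\rm indep}$ consists of the experiments with linearly independent columns.

We use three classes of misreport matrices.

- $\mathcal Q_{\rm nonperm}$: the matrix $A$ is either the identity or not a permutation matrix. (The printed definition in Chen et al. also omits the identity. We admit it, as their proof does, since otherwise the exact match guarantee is vacuous.)
- $\mathcal Q_{\rm reg}$: the matrix $Q$ is invertible and *diagonally maximal*, meaning $Q(i,j)\le Q(i,i)$ for all $i,j$.
- $\mathcal Q_{L,\delta}$: we have $h\le\delta$ and $q_i\le Lq_j$ for all $i,j$, and $Q$ is *diagonally dominant*, meaning $\sum_{j\ne i}Q(i,j)\le Q(i,i)$ for all $i$.

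### 2.2 Reliability Orderings

There are three ways for $\hat{\boldsymbol x}$ to rank above $\hat{\boldsymbol x}'$.

1. **Exact match ordering:** $\hat{\boldsymbol x}=\boldsymbol x$ and $\hat{\boldsymbol x}'\neq\boldsymbol x$.
2. **Blackwell ordering:** $Q,Q'\in\mathcal Q_{\rm reg}$ and $A'=AB$ for a row stochastic $B\ne I$. We then say that $\hat{\boldsymbol x}$ *dominates* $\hat{\boldsymbol x}'$.
3. **$\alpha$-dist ordering:** $D<\alpha D'$, where $D=\frac1N\sum_n\operatorname{dist}(x_n,\hat x_n)$.

Here $\operatorname{dist}$ is any symmetric function on $\mathcal X^2$ that is zero on the diagonal and positive elsewhere. Its *aspect ratio* $\Delta$ is its largest value divided by its smallest positive value. Hamming distance is the case $\operatorname{dist}(i,j)=\mathbf 1[i\ne j]$, with $\Delta=1$.

A score $S$ *preserves* an ordering under $\mathcal P$ and $\mathcal Q$ if $S(PQ)>S(PQ')$ whenever $P\in\mathcal P$, $Q,Q'\in\mathcal Q$, and $\hat{\boldsymbol x}$ ranks above $\hat{\boldsymbol x}'$.

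## 3 An Impossibility Result for Tied Reports

Chen et al. treat Blackwell dominance as a strict partial order, and their Lemma A.3 uses diagonal maximality with strict inequalities. When ties are allowed, two reports can dominate each other.

**Example 3.1.** Let $\boldsymbol x=(1,1,2,2,3,3)$, $\hat{\boldsymbol x}=(1,2,2,3,3,1)$, and $\hat{\boldsymbol x}'=(3,1,1,2,2,3)$. Then
$$
Q=\frac16\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix},\qquad
Q'=\frac16\begin{pmatrix}1&0&1\\1&1&0\\0&1&1\end{pmatrix}.
$$
Both matrices lie in $\mathcal Q_{\rm reg}$, and each is a cyclic column shift of the other. Hence each report dominates the other.

No score can place each of two reports strictly above the other. We therefore make the exclusion of such pairs explicit, and prove the Blackwell guarantee for every other pair, with or without ties.

## 4 Preserving Reliability Orderings

We now state the score and its guarantees.

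**Definition 4.1** (Chen et al.). The *Gram determinant score* is $\Gamma(PQ)=\det\bigl((PQ)^{\top}PQ\bigr)$.

**Theorem 4.2.** *Let $L\ge1$. Under $\mathcal P_{\rm indep}$, the Gram determinant score preserves*

1. *the exact match ordering on $\mathcal Q_{\rm nonperm}$;*
2. *the Blackwell ordering on $\mathcal Q_{\rm reg}$, apart from pairs that dominate each other, which arise only if $Q(i,j)=Q(i,i)$ for some $i\ne j$;*
3. *the $\frac1{4L\Delta}$-dist ordering on $\mathcal Q_{L,\,1/(64L^2d^2)}$, for every $\operatorname{dist}$ with aspect ratio $\Delta$.*

*Moreover, for every $\eta\in(0,1)$, it preserves the $\frac{1-\eta}{L\Delta}$-dist ordering on $\mathcal Q_{L,\,\eta/(Ld)}$.*

Parts 1–3 are the theorem of Chen et al. The last assertion strengthens part 3, which follows from it by taking $\eta=3/4$, because $1/(64L^2d^2)\le3/(4Ld)$.

The proof begins as theirs does. Since $Q=\operatorname{diag}(q)A$,
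$$
\Gamma(PQ)=\det(P^\top P)\,\Bigl(\prod_i q_i\Bigr)^2(\det A)^2. \tag{1}
$$
The first two factors are positive and do not depend on the report, so the score ranks reports by $|\det A|$. The following lemma supplies everything else.

**Lemma 4.3.** *Let $A$ be a $d\times d$ row stochastic matrix, and let $s=\sum_i\bigl(1-A(i,i)\bigr)$.*

*(a) If $A$ is not a permutation matrix, then $|\det A|<1$.*

*(b) $1-s\le\det A\le1-s+s^2$.*

Part (a) handles the first two orderings. Part (b) handles the third, because $s$ is proportional to the distance from the truth up to a factor of $L\Delta$. Appendix A gives the complete proofs of the theorem and the lemma.

## 5 Discussion

**Tightness of the factor.** For Hamming distance, the factor in Theorem 4.2 tends to $1/L$ as $\eta\to0$. For integer $L$, no larger factor works for this score. Take two classes of sizes $k$ and $Lk$. Let one report mislabel a single record of the small class, and let the other mislabel $L$ records of the large class. Both conditional matrices have determinant $1-1/k$, so the scores are equal. For any $\delta>0$, both misreport matrices lie in $\mathcal Q_{L,\delta}$ once $k$ is large.

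**Kernels.** The experiment enters the proof only through $\det(P^\top P)>0$. The guarantees therefore hold for $\det(Q^\top GQ)$ with any positive definite $G$. In particular, the improved constants apply to the kernelized score of Chen et al. whenever its Gram matrix of labels is positive definite.

## 6 Conclusion

All three ordering guarantees of the Gram determinant score follow from the sign of one random map. A possible collision makes the absolute determinant smaller than one, and the first two moments of the number of errors determine how far it falls near the truth.

## Appendix A: Proofs for Section 4

### A.1 Proof of Theorem 4.2

By (1), it suffices in each case to show $|\det A|>|\det A'|$.

**Exact match ordering.** Here $A=I$ and $A'$ is not a permutation matrix, so Lemma 4.3(a) gives $|\det A'|<1=\det A$.

**Blackwell ordering.** Here $A'=AB$ with $\det A\ne0$ and $B\ne I$. If $B$ is not a permutation matrix, Lemma 4.3(a) gives
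$$
|\det A'|=|\det A|\,|\det B|<|\det A|.
$$
If $B$ is a permutation matrix, then $A=A'B^\top$, so the reports dominate each other. This is the excluded case.

To see that the excluded case needs a tie, note that mutual dominance forces $|\det A|=|\det A'|$, so $B$ is a permutation matrix. It moves some column $j$ of $A$ to a position $i\ne j$. Then $A(i,j)=A'(i,i)$ is maximal in row $i$ of $A'$, hence in row $i$ of $A$, so $Q(i,j)=Q(i,i)$.

**Dist ordering.** We prove the last assertion, which contains part 3. Define $s$ and $s'$ from $A$ and $A'$ as in Lemma 4.3. Let $q_{\min}=\min_i q_i$, and let $c$ be $q_{\min}$ times the smallest positive value of $\operatorname{dist}$. In the sum
$$
D=\sum_{i\ne j}q_i\operatorname{dist}(i,j)\,A(i,j),
$$
every weight $q_i\operatorname{dist}(i,j)$ lies in $[c,\,L\Delta c]$, and the entries $A(i,j)$ add up to $s$. The same holds for $D'$ and $s'$. Therefore
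$$
cs\le D<\frac{1-\eta}{L\Delta}\,D'\le(1-\eta)\,cs',
$$
so $s<(1-\eta)s'$.

Next, $1=\sum_i q_i\le Ld\,q_{\min}$ and $q_{\min}s'\le h'\le\eta/(Ld)$, so $s'\le\eta$. Lemma 4.3(b) now gives
$$
\det A\;\ge\;1-s\;>\;1-s'+\eta s'\;\ge\;1-s'+(s')^2\;\ge\;\det A'\;\ge\;1-s'\;>\;0.\qquad\blacksquare
$$

### A.2 Proof of Lemma 4.3

Draw $f(1),\dots,f(d)$ independently with $\Pr[f(i)=j]=A(i,j)$. Let $\operatorname{sgn}f$ be the usual sign if $f$ is a permutation of $[d]$, and $0$ otherwise. The Leibniz formula reads
$$
\det A=\sum_{\sigma}\operatorname{sgn}(\sigma)\prod_iA(i,\sigma(i))=\mathbb E[\operatorname{sgn}f].
$$

**(a)** If the $d$ rows have pairwise disjoint supports, then each support is a single column and $A$ is a permutation matrix. Otherwise two values of $f$ coincide with positive probability, so $|\det A|\le\Pr[f\text{ is a permutation}]<1$.

**(b)** Let $K=|\{i:f(i)\ne i\}|$. Then
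$$
1-K\;\le\;\operatorname{sgn}f\;\le\;(1-K)^2. \tag{2}
$$
Indeed, if $K=0$, all three terms equal $1$. If $K=1$, all three equal $0$, because no permutation moves exactly one point. If $K\ge2$, the left term is at most $-1$ and the right term is at least $1$.

Since $K$ is a sum of independent indicators, $\operatorname{Var}K\le\mathbb E K=s$. Taking expectations in (2) yields
$$
1-s\;\le\;\det A\;\le\;(1-s)^2+\operatorname{Var}K\;\le\;1-s+s^2.\qquad\blacksquare
$$
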